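# Adversarial Training with Finite Data from a Fitted Generator in High-Dimensional Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Xing (2023) obtained the high-dimensional limit of two-stage adversarial training in linear regression. That result assumes isotropic features, infinitely many samples from a perfect generator, and a second stage that discards the labeled data. In this paper, we remove these restrictions together. The covariance and the attack norm are arbitrary, and the labeled data are pooled with finitely or infinitely many generated samples. Both the pseudo-labeler and the Gaussian generator may be fitted in any way to the second moments of the labeled data. We show that the final estimate is asymptotically a penalized least squares fit to labels with extra Gaussian noise, with an error bound that involves only universal constants. We then derive deterministic limits for spectral generators. Finally, we prove that generated data can strictly improve adversarial training even when they carry no new information.

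## 1 Introduction

Small perturbations of the input can severely damage the predictions of a learned model (Goodfellow et al., 2015). Adversarial training counters this by minimizing the worst-case loss around each training point, and it performs much better when the training set is enlarged with pseudo-labeled data (Carmon et al., 2019). Gowal et al. (2021) found that the extra inputs may even come from a generator fitted to the original training set. Xing et al. (2022) analyzed this two-stage method when the sample size is much larger than the dimension.

Xing (2023) moved the analysis to the regime in which the dimension $d$ is proportional to the labeled sample size $n_1$. Theorem 1 of that paper gives the limiting error and norm of the two-stage estimate under $\mathcal L_2$ attacks. The features are isotropic, the labeler is ridge regression, and the second stage sees only an infinite sample from the true feature distribution. The second stage then reduces to multiplying the ridge estimate by a scalar. That paper notes that the original method also trains on the labeled data, and it leaves a finite generated sample size $n_2$ as an open direction.

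The full method is harder to analyze because it uses the labeled sample three times: in the labeler, in the generator, and in a non-smooth loss with no closed-form minimizer. In particular, a fitted generator may depend on the entire sample covariance matrix. We handle this dependence by conditioning on all second moments. What remains random is a rotation of each sample, and we determine its effect on adversarial training.

This paper makes three contributions:

- For any covariance, attack norm, pooling weights and $n_2\le\infty$, we couple the two-stage estimate with a penalized least squares estimate described by five scalars. It is a ridge estimate for $\mathcal L_2$ attacks and a Lasso estimate for $\mathcal L_\infty$ attacks. No relation among $d$, $n_1$ and $n_2$ is required (Section 3.1).
- We obtain deterministic limits when the labeler and the generator are spectral functions of the sample covariance. Theorem 1 of Xing (2023) is a special case in which two new variance terms vanish (Section 3.2).
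- We show that training on samples from a Gaussian fit to the labeled data, with a suitable attack strength, strictly improves on vanilla adversarial training (Section 3.3).

### 1.1 Related Works

**Adversarial Training.** Javanmard et al. (2020) give exact asymptotics for one-stage $\mathcal L_2$ adversarial regression with isotropic features, and soft thresholding already appears in their analysis. Taheri et al. (2020) and Tanner et al. (2024) treat one-stage classification. The population problem is studied by Xing et al. (2021) and, for general norms, by Dohmatob and Scetbon (2023). Ribeiro et al. (2023) relate the empirical problem to ridge and Lasso and determine when its solution is zero. Sabelli (2026) connects adversarial streaming SGD with ridge regression.

**Reuse of Data.** Celentano et al. (2025) and Cui and Lu (2026) analyze successive optimization problems on one isotropic Gaussian or Gaussian mixture data set. Their stages communicate through a fixed number of fitted vectors. Here the first stage also passes on a fitted $d\times d$ matrix. To our knowledge, no earlier exact analysis of adversarial training allows this.

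**High-Dimensional Statistics.** Extra Gaussian noise in M-estimation was identified by El Karoui et al. (2013) and Donoho and Montanari (2016). Applying the inequality of Gordon (1988) to both a convex problem and its dual follows Stojnic (2013) and Thrampoulidis et al. (2015). As a tool, we derive a version of that inequality for random rotations, using the polar decomposition as in Thrampoulidis and Hassibi (2015). For convex cones, the corresponding phase transition is due to Amelunxen et al. (2014). The fixed points of vector approximate message passing (Rangan et al., 2019; Gerbelot et al., 2023) guided the form of our approximation.

## 2 Model Setup

**Data generation model.** Let $X\sim N(0,\Sigma)$ with an arbitrary covariance $\Sigma$. Let $Y=X^\top\theta_0+\varepsilon$ with independent noise $\varepsilon\sim N(0,\sigma^2)$. The labeled data $(X_1,y_1)\in\mathbb R^{n_1\times d}\times\mathbb R^{n_1}$ consist of $n_1$ independent copies of $(X,Y)$, and $(X_2,y_2)$ denotes the generated data. For $k=1,2$, write
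$$
\widehat\Sigma_k=\frac{X_k^\top X_k}{n_k},\qquad z_k=\frac{X_k^\top y_k}{n_k},\qquad L_k(\theta)=\frac{\|X_k\theta-y_k\|^2}{n_k}.
$$
All three are determined by the second moment matrix $S_k=[X_k,y_k]^\top[X_k,y_k]/n_k$.

**Two-stage adversarial training.** The first stage outputs a labeler $\widehat\theta$, a covariance $\widehat\Gamma$ and a noise level $\widehat\sigma\ge0$. These are arbitrary measurable functions of $S_1$ and of side information independent of the labeled data. We draw the rows of $X_2$ independently from $N(0,\widehat\Gamma)$, and set $y_2=X_2\widehat\theta+N(0,\widehat\sigma^2I)$.

The attack has strength $\epsilon>0$ in an arbitrary norm, whose dual norm is $\|\cdot\|_*$. Put $\Omega(\theta)=\epsilon\|\theta\|_*$. The worst-case squared loss at $(x,y)$ is $(|x^\top\theta-y|+\Omega(\theta))^2$. Given weights $w_k\ge0$ with $w_1+w_2=1$, the second stage returns any measurable minimizer $\widetilde\theta$ of
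$$
\sum_{k=1}^2\frac{w_k}{n_k}\sum_{i=1}^{n_k}\big(|x_{k,i}^\top\theta-y_{k,i}|+\Omega(\theta)\big)^2. \tag{2.1}
$$
When $n_2=\infty$, averages over the generated data mean expectations under the generator. A sample with zero weight is omitted from the second-stage formulas. We set
$$
n=\min\{n_k:w_k>0\},\qquad B^2=\sum_kw_kL_k(0),
$$
and exclude the trivial case $B=0$.

**Remark 1.** Possible labelers include ridge, ridgeless regression, the Lasso and early-stopped gradient descent. Real unlabeled data correspond to $\widehat\Gamma=\Sigma$. Possible fitted generators include the sample covariance and any shrunken, low-rank or sparse version of it. Vanilla adversarial training is the case $w_1=1$.

**Expected Adversarial Risk.** With $c_0=\sqrt{2/\pi}$, the population adversarial risk equals
$$
R_\epsilon(\theta)=\|\theta-\theta_0\|_\Sigma^2+\sigma^2+2c_0\Omega(\theta)\sqrt{\|\theta-\theta_0\|_\Sigma^2+\sigma^2}+\Omega(\theta)^2 .
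$$
It therefore suffices to describe $\|\widetilde\theta-\theta_0\|_\Sigma$ and $\Omega(\widetilde\theta)$.

## 3 Analyzing the Full Two-Stage Framework

Section 3.1 states the main theorem, Section 3.2 evaluates it in the proportional limit, and Section 3.3 compares the two-stage method with vanilla adversarial training. All proofs are in the appendix.

### 3.1 Convergence Result

Let $Z\sim N(0,1)$. For $\tau>0$ let $\mathrm{cl}_\tau(z)=\max\{-1,\min\{1,z/\tau\}\}$, and let $\mathrm{cl}_0=\mathrm{sign}$. Define
$$
p(\tau)=\mathbb E[Z\,\mathrm{cl}_\tau(Z)],\qquad q(\tau)=\big(\mathbb E\,\mathrm{cl}_\tau(Z)^2-p(\tau)^2\big)^{1/2}.
$$
Our five unknowns are $t\ge0$, $a_1,a_2>0$ and $b_1,b_2\ge0$. Let $\tau_k\geq0$ be the unique solution of
$$
\frac{\tau q(\tau)}{1-\tau p(\tau)}=\frac{b_k}{a_k}
$$
(see Lemma 1). With $p_k=p(\tau_k)$ and $q_k=q(\tau_k)$, put
$$
\kappa_k=1+\frac{tp_k}{a_k},\qquad \zeta_k=b_k+\frac{tq_k-b_k}{\kappa_k},\qquad \nu=t+\sum_kw_k(p_ka_k-q_kb_k). \tag{3.1}
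$$
Draw independent $\xi_k\sim N(0,\widehat\Sigma_k/n_k)$ and define
$$
\Theta\in\arg\min_\theta\ \sum_kw_k\kappa_k\big\{L_k(\theta)-2\zeta_k\xi_k^\top\theta\big\}+2\nu\,\Omega(\theta). \tag{3.2}
$$
This is penalized least squares after adding independent $N(0,\zeta_k^2)$ noise to every label of sample $k$. The unknowns are required to satisfy
$$
\mathbb E_\xi\,\Omega(\Theta)=t,\qquad \mathbb E_\xi\,\xi_k^\top\Theta=b_k,\qquad \mathbb E_\xi L_k(\Theta)+\delta^2B^2=a_k^2+b_k^2 . \tag{3.3}
$$
The small parameter $\delta$ keeps $\kappa_k$ finite when a sample is fitted exactly. The system depends only on the observed moments, and not on $\Sigma$, $\theta_0$ or $\sigma$.

For $\mathcal L_2$ attacks, we also define the ridge estimate
$$
\Theta_{\rm r}=H^{-1}\sum_kw_k\kappa_k(z_k+\zeta_k\xi_k),\qquad H=\sum_kw_k\kappa_k\widehat\Sigma_k+\alpha I_d,\qquad \alpha=\frac{\epsilon^2\nu}{t},
$$
with $\Theta_{\rm r}=0$ if $t=0$.

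**Theorem 1 (Convergence with a Fitted Generator and Pooled Data).** *There are universal constants $C,c>0$ with the following property. Condition on $(S_1,S_2)$, and take $\delta\in(0,1]$ with $\delta\ge n^{-1/14}$. Then (3.3) has a solution. For every solution, $\widetilde\theta$ can be coupled with $(\xi_1,\xi_2)$ so that, with probability at least $1-Ce^{-c\sqrt n}$,*
$$
\Big(\sum_kw_k\|\widetilde\theta-\Theta\|_{\widehat\Sigma_k}^2\Big)^{1/2}+|\Omega(\widetilde\theta)-t|+|\Omega(\Theta)-t|\le CB\delta^{1/3}. \tag{3.4}
$$
*For $\mathcal L_2$ attacks, on the same event,*
$$
\epsilon\,\|\widetilde\theta-\Theta_{\rm r}\|\le CB\delta^{1/3}. \tag{3.5}
$$

For a general norm, (3.4) transfers the adversarial risk of $\Theta$ to $\widetilde\theta$ whenever $\sum_kw_k\widehat\Sigma_k$ dominates a fixed positive multiple of $\Sigma$. For example, this holds with high probability if $w_2>0$ is fixed, $n_2\ge2d$, and $\widehat\Gamma$ dominates such a multiple.

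For $\mathcal L_2$ attacks no such condition is needed. Given the moments, $\Theta_{\rm r}$ is Gaussian with mean and covariance
$$
\bar\theta=H^{-1}\sum_kw_k\kappa_kz_k,\qquad K=H^{-1}\Big(\sum_k\frac{w_k^2\kappa_k^2\zeta_k^2}{n_k}\widehat\Sigma_k\Big)H^{-1}.
$$

**Corollary 1.** *Consider $\mathcal L_2$ attacks with fixed $\epsilon$. Let $n\to\infty$ and $\delta\to0$ with $\delta\geq n^{-1/14}$. If $\|\Sigma\|$ and $\|\theta_0\|$ are bounded and $B=O_P(1)$, then*
$$
\|\widetilde\theta-\theta_0\|_\Sigma^2=\|\bar\theta-\theta_0\|_\Sigma^2+\operatorname{tr}(\Sigma K)+o_P(1),\qquad \|\widetilde\theta\|^2=\|\bar\theta\|^2+\operatorname{tr}K+o_P(1).
$$

### 3.2 Deterministic Limits

In this subsection the attack is $\mathcal L_2$, and $\epsilon$, the weights and $\sigma,\widehat\sigma>0$ are fixed. We assume the following.

- $d/n_1\to\gamma_1\in(0,\infty)$ and $d/n_2\to\gamma_2\in[0,\infty)$.
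- $\|\Sigma\|$ and $\|\Sigma^{-1}\|$ are bounded, and the spectral distribution of $\Sigma$ converges.
- $\theta_0$ is drawn independently and uniformly from the sphere of radius $r$. For $\Sigma=I_d$, rotational invariance makes this equivalent to any fixed $\theta_0$ of norm $r$.
- $\widehat\theta=\phi(\widehat\Sigma_1)z_1$ and $\widehat\Gamma=\chi(\widehat\Sigma_1)$, where $\phi,\chi\ge0$ are continuous on $[0,\infty)$ and $s\phi(s)\le1$.

Ridge regression corresponds to $\phi(s)=1/(s+\lambda)$. Ridgeless regression is included when $\gamma_1\ne1$, because the nonzero eigenvalues of $\widehat\Sigma_1$ then stay away from zero.

There are compactly supported measures $\mu$ and $\mu_\Sigma$ such that, for continuous $f$,
$$
\tfrac1d\operatorname{tr}f(\widehat\Sigma_1)\to\int f\,d\mu,\qquad \tfrac1d\operatorname{tr}\big(\Sigma f(\widehat\Sigma_1)\big)\to\int f\,d\mu_\Sigma
$$
(Bai and Silverstein, 2010; Ledoit and Péché, 2011). Moreover, $\gamma_1\mu((0,\infty))=\min\{1,\gamma_1\}$. For $\Sigma=I_d$, both measures are the Marchenko–Pastur law.

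Put $W(s)=r^2s^2+\sigma^2\gamma_1s$ and
$$
Y_1^2=\sigma^2+r^2\!\int\! s\,d\mu,\qquad Y_2^2=\widehat\sigma^2+\!\int\!\chi\phi^2W\,d\mu,\qquad
\epsilon_c=\frac{\big(\int[(w_1+w_2\chi\phi)^2W+w_2^2\gamma_2Y_2^2\chi]\,d\mu\big)^{1/2}}{c_0(w_1Y_1+w_2Y_2)}.
$$
Given unknowns with $t>0$, define $\kappa_k,\zeta_k,\alpha$ as before. Let $\omega_1=w_1\kappa_1$, and let $\omega_2\ge0$ be the unique solution of $\omega_2=w_2\kappa_2(1-\ell_2)$, where
$$
Q(s)=\omega_1s+\omega_2\chi(s)+\alpha,\qquad \ell_1=\gamma_1\!\int\!\frac{\omega_1s}{Q}\,d\mu,\qquad \ell_2=\gamma_2\!\int\!\frac{\omega_2\chi}{Q}\,d\mu .
$$
Finally, define functions $f,V$ and a number $\mathcal E$ by
$$
f=\frac{\omega_1+\omega_2\chi\phi}{Q},\qquad V=\frac{\gamma_1\omega_1^2\zeta_1^2\,s+\gamma_2\omega_2^2(\mathcal E+\zeta_2^2)\,\chi}{Q^2},\qquad \mathcal E=\widehat\sigma^2+\!\int\!\chi\big[(f-\phi)^2W+V\big]d\mu .
$$
The right side of the last equation is affine in $\mathcal E$ with slope at most $\ell_2<1$, so $\mathcal E$ is well defined.

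**Theorem 2.** *If $\epsilon\ge\epsilon_c$, then $\|\widetilde\theta\|\to0$ in probability. If $\epsilon<\epsilon_c$, the system*
$$
\begin{gathered}
t^2=\epsilon^2\!\int(f^2W+V)\,d\mu,\qquad b_k=\zeta_k\ell_k,\\
a_1^2+b_1^2=Y_1^2+\!\int\big[(sf^2-2f)W+sV\big]d\mu,\qquad a_2^2=(1-\ell_2)^2\mathcal E
\end{gathered}\tag{3.6}
$$
*has a solution with $t>0$. For every such solution, in probability,*
$$
\|\widetilde\theta-\theta_0\|_\Sigma^2\to\int\big[r^2(1-sf)^2+\sigma^2\gamma_1sf^2+V\big]d\mu_\Sigma,\qquad \|\widetilde\theta\|^2\to\frac{t^2}{\epsilon^2}.
$$

The first term of $V$ comes from keeping the labeled data in the adversarial loss. For fixed $w_1>0$ it remains even when $n_2=\infty$. The second term is the cost of a finite generated sample.

**Remark 2.** Take $\Sigma=I_d$, $w_1=0$, $\gamma_2=0$, $\chi=1$, $\widehat\sigma=\sigma$ and $\phi(s)=1/(s+\lambda)$. Then $V=0$, $b_2=0$ and $f=\phi/(1+\alpha')$ with $\alpha'=\alpha/\kappa_2$. By (3.1),
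$$
\alpha'(1+c_0t/a_2)=\epsilon^2(1+c_0a_2/t).
$$
This is the equation for the shrinkage factor in Theorem 1 of Xing (2023).

### 3.3 Generated Data Can Help Without New Information

A generator fitted only to the labeled sample knows nothing beyond that sample. This raises a question:

*Can training on its output be better than adversarial training on the sample itself?*

The answer is yes, because resampling can remove the variance term $K$ in Corollary 1. Consider the Gaussian fit $(X,Y)\sim N(0,S_1)$, that is, $\widehat\Gamma=\widehat\Sigma_1$ with the least squares labeler and $\widehat\sigma^2=\min L_1$.

**Theorem 3.** *Consider $\mathcal L_2$ attacks. Let $d/n_1\to\gamma_1\in(0,\infty)$, fix $\sigma>0$, and let $\|\theta_0\|$, $\|\Sigma\|$ and $\|\Sigma^{-1}\|$ be bounded. Let $\theta_{\rm van}$ be the vanilla adversarial estimate with a fixed strength $\epsilon>0$ satisfying*
$$
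c_0^2\epsilon^2<\liminf\Big\{\frac{\|\Sigma\theta_0\|^2}{\|\theta_0\|_\Sigma^2+\sigma^2}+\frac{\operatorname{tr}\Sigma}{n_1}\Big\}. \tag{3.7}
$$
*There are constants $c,C>0$ and a training strength $\epsilon'$, computed from $S_1$, with the following property. If $\theta_{\rm gen}$ is trained with strength $\epsilon'$ on $n_2\ge Cd$ samples from $N(0,S_1)$ alone, then with probability tending to 1,*
$$
R_e(\theta_{\rm gen})\le R_e(\theta_{\rm van})-c\qquad\text{for all test strengths }e\ge0 .
$$

Condition (3.7) is the asymptotic form of the condition $\theta_{\rm van}\ne0$ in Ribeiro et al. (2023). The case $e=0$ shows that the clean risk improves as well.

## 4 Conclusion and Future Directions

This paper characterizes two-stage adversarial training with a fitted generator, finitely many generated samples and reuse of the labeled data. Given the second moments, the method acts as penalized least squares with extra label noise. Generated data can reduce the effect of this noise without adding information.

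Some questions remain. First, the choice $\delta=n^{-1/14}$ gives the rate $n^{-1/42}$, which holds uniformly over all models but is unlikely to be sharp. Second, the proof needs Gaussian samples and a first stage that depends on the labeled data only through second moments. Nonlinear generators would require a different argument.

## A Proofs

### A.1 The Scalar System

In Sections A.1–A.3 all constants are universal. In A.1 and A.3, vectors indexed by sample $k$ carry the normalized inner product $\langle u,v\rangle=u^\top v/n_k$ and its norm. For pairs of such vectors, $\langle u,v\rangle_w=\sum_kw_k\langle u_k,v_k\rangle$. Products and absolute values are taken coordinatewise, and we drop the index $k$ in formulas that hold for each sample.

The law of the data is unchanged when each $[X_k,y_k]$ is multiplied on the left by an orthogonal matrix, because the first stage sees the labeled data only through $S_1$. From now on, let $(X_k,y_k)$ denote *fixed* matrices with moments $S_k$. Given the moments, the actual data are distributed as $(O_kX_k,O_ky_k)$ with independent Haar orthogonal matrices $O_k$.

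Write $v_k(\theta)=X_k\theta-y_k$, and realize $\xi_k=X_k^\top g_k/n_k$ with standard Gaussian $g_k$. If $n_2=\infty$, replace $\mathbb R^{n_2}$ by $L^2$ of a standard Gaussian vector of which the generated $(X,Y)$ is a linear function. In that case $O_2=I$, and $g_2$ is any unit vector orthogonal to all linear functions.

Put $\rho_k=a_k/(1-\tau_kp_k)$ and $\beta_k=\rho_k\tau_k$, so that $b_k=\beta_kq_k$. Define the soft-thresholded Gaussian variable
$$
Z_k=\rho_k\big(Z-\tau_k\mathrm{cl}_{\tau_k}(Z)\big)=a_kZ-\beta_k\big(\mathrm{cl}_{\tau_k}(Z)-p_kZ\big).
$$
Since $|Z_k|=Z_k\,\mathrm{cl}_{\tau_k}(Z)$, we have
$$
\mathbb EZ_k^2=a_k^2+b_k^2,\qquad \mathbb E|Z_k|=p_ka_k-q_kb_k,\qquad \kappa_ka_k=\mathbb E\big[(Z_k+t\,\mathrm{cl}_{\tau_k}(Z))Z\big].
$$
Hence $\nu=\sum_kw_k\mathbb E(|Z_k|+t)>t$, and
$$
F^*:=\sum_kw_k\mathbb E(|Z_k|+t)^2=\nu t+\sum_kw_k\big\{\kappa_ka_k^2-(tq_k-b_k)b_k\big\}\ \ge\ \sum_kw_k\kappa_k^2a_k^2. \tag{A.1}
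$$

Let $v^*=v(\Theta)$ and $u^*=\kappa(v^*-\zeta g)$. The optimality condition for (3.2) is
$$
\mathcal G(\theta):=\langle u^*,v(\theta)-v^*\rangle_w+\nu\big(\Omega(\theta)-\Omega(\Theta)\big)\ge0\quad\text{for all }\theta. \tag{A.2}
$$
Taking $\theta=0$ and $\theta=2\Theta$ gives
$$
\nu\,\Omega(\Theta)=-\langle u^*,v^*+y\rangle_w. \tag{A.3}
$$
Adding (A.2) for two label vectors shows that the map from the labels $y+\zeta g$ to the fitted values is firmly nonexpansive for the squared norm $\sum_kw_k\kappa_k\|\cdot\|^2$. In particular, $v^*$ and $\Omega(\Theta)$ do not depend on the choice of minimizer. Similarly, if $\Theta'$ solves (3.2) with $\nu'$ in place of $\nu$, then
$$
\|v(\Theta)-v(\Theta')\|_w^2\le|\nu-\nu'|\,|\Omega(\Theta)-\Omega(\Theta')|. \tag{A.4}
$$
The whole problem is homogeneous in $(y,\theta,t,a,b)$, so we rescale to $B=1$.

**Lemma 1.** *The map $\tau\mapsto\tau q/(1-\tau p)$ is an increasing homeomorphism of $[0,\infty)$. For $\delta\in(0,1]$, the system (3.3) has a solution. Every solution satisfies*
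$$
a_k\ge\delta,\qquad\beta_k\le t,\qquad F^*\le4, \tag{A.5}
$$
*and also $F^*\le\sum_kw_k\kappa_ka_k(\|y_k\|+\delta)$.*

*Proof.* Let $\varphi$ be the normal density and $I_j=\int_\tau^\infty(z-\tau)^j\varphi(z)\,dz$. Then $1-\tau p=2I_0$, and the square of the map is $I_2/(2I_0^2)-1$. This vanishes at $0$ and is asymptotic to $1/(\tau\varphi(\tau))$ at infinity. Using $\varphi=I_1+\tau I_0$ and $I_0=I_2+\tau I_1$, its derivative for $\tau>0$ has the sign of
$$
\varphi I_2-I_0I_1=\tau(I_0I_2-I_1^2)>0 .
$$

For nonnegative $(t,A_k,b_k)$, set $a_k=(A_k^2+\delta^2)^{1/2}$. Define $\mathcal T(t,A,b)=(\bar t,\bar A,\bar b)$ by
$$
\bar t=\mathbb E\,\Omega(\Theta),\qquad\bar b_k=\mathbb E\langle g_k,v_k^*\rangle,\qquad\bar A_k^2=\mathbb E\|v_k^*-\bar b_kg_k\|^2=\mathbb E\|v_k^*\|^2-\bar b_k^2 .
$$
Its fixed points are exactly the solutions of (3.3). Firm nonexpansiveness, applied to $g_k$ and $-g_k$, gives $0\le\bar b_k\le\zeta_k$. The map $\mathcal T$ is continuous by strong convexity in the fitted values, (A.3) and dominated convergence. Since $\|\mathbb Ev_k^*\|\le\bar A_k$, taking expectations in (A.3) gives
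$$
\nu\bar t+\sum_kw_k\kappa_k(\bar A_k^2+\bar b_k^2-\zeta_k\bar b_k)\le\sum_kw_k\kappa_k\bar A_k\|y_k\|. \tag{A.6}
$$

Suppose that $(t,A,b)=\lambda\mathcal T(t,A,b)$ with $\lambda\in[0,1]$. Then $\nu\bar t\ge t^2$. From $\kappa\zeta=tq+(\kappa-1)b$ and $b\le\bar b$, we get $\kappa(\bar b^2-\zeta\bar b)\ge(\bar b^2-t^2)/2$. As $1\le\kappa\le1+t/\delta$, (A.6) yields
$$
\frac{t^2}2+\sum_kw_k\Big\{\frac{\bar b_k^2}2+\Big(\bar A_k-\frac{\|y_k\|}2\Big)^2\Big\}\le\frac{1+t/\delta}4 .
$$
All such points therefore lie in a bounded set. Brouwer's theorem, applied to $\mathcal T$ followed by radial retraction onto a larger ball, gives a fixed point of $\mathcal T$.

At a fixed point $b\le\zeta$, which by (3.1) means $\beta\le t$. Substituting $\bar A^2=a^2-\delta^2$ in (A.6) and using (A.1),
$$
F^*\le\sum_kw_k\kappa_ka_k(\|y_k\|+\delta)\le2\sqrt{F^*}.\qquad\square
$$

### A.2 Random Rotations

Call a pair $(v,x)$ with $\|v\|=\|x\|$ *$\delta$-aligned* with $(g,h)$ if
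$$
\operatorname{dist}(x,\mathbb Rh)\le\frac{\langle g,v\rangle}{\|g\|}+\delta\|v\|,\qquad \operatorname{dist}(v,\mathbb Rg)\le\frac{\langle h,x\rangle}{\|h\|}+\delta\|v\| .
$$
This notion does not depend on the normalization of the inner product, and in this subsection we use the Euclidean one.

We use Gordon's inequality in the following form. For independent standard Gaussian $G\in\mathbb R^{m\times N}$, $g\in\mathbb R^N$, $h\in\mathbb R^m$ and a compact set $\mathcal K$,
$$
\mathbb P(\exists(v,z)\in\mathcal K:Gv=z)\le2\,\mathbb P\big(\exists(v,z)\in\mathcal K:\|z-\|v\|h\|\le g^\top v\big). \tag{A.7}
$$
This is the Gaussian min–max inequality applied to $\min_{\mathcal K}\max_{\|u\|\le1}u^\top(Gv-z)$ (Gordon, 1988; Thrampoulidis et al., 2015). It requires no convexity.

**Lemma 2.** *Let $O$ be a Haar orthogonal $n\times n$ matrix, and let $g,h$ be independent standard Gaussian vectors. For every compact $T\subset\{(v,x):\|v\|=\|x\|\}$,*
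$$
\mathbb P(\exists(v,x)\in T:x=Ov)\le\mathbb P\big(\text{some pair in }T\text{ is }n^{-1/14}\text{-aligned with }(g,h)\big)+Ce^{-\sqrt n}.
$$

*Proof.* We may assume that $n$ is large and, by homogeneity, that $T$ consists of pairs of unit vectors. Put
$$
m=\lceil n^{0.55}\rceil,\qquad J=\lfloor(n-n^{0.85})/m\rfloor\le n^{0.45},\qquad\eta=3\sqrt{m/n^{0.85}}\asymp n^{-0.15}.
$$

*Step 1: one group of rows.* Let the $m$ rows of $U$ be a uniform orthonormal frame in a subspace $E$ of dimension $N\ge n^{0.85}$. Let $o$ be a uniform unit vector in $E$, and let $h'\sim N(0,I_m)$ be independent of it. We claim that, for compact $\mathcal K$,
$$
\mathbb P(\exists(v,z)\in\mathcal K:Uv=z)\le4\,\mathbb P\big(\exists(v,z)\in\mathcal K:\operatorname{dist}(z,\mathbb Rh')\le\eta\|z\|+(1+\eta)|o^\top v|\big)+4e^{-m/2}. \tag{A.8}
$$
Write a matrix with $m$ standard Gaussian rows in $E$ as $G=\sqrt NAU$, where $A=(GG^\top/N)^{1/2}$ is independent of $U$. The singular values of $G$ lie within $3\sqrt m$ of $\sqrt N$ with probability at least $1-2e^{-2m}$ (Davidson and Szarek, 2001). Thus $\|A-I\|\le\eta$ with probability at least $1/2$.

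By independence, the left side of (A.8) is at most twice the probability that $Gv=\sqrt Nz'$ for some $(v,z)\in\mathcal K$ and some $z'$ with $\|z'-z\|\le\eta\|z\|$. Apply (A.7) in $E$. The Gaussian vector there has direction $o$, and its norm exceeds $(1+\eta)\sqrt N$ with probability at most $e^{-m/2}$. This proves (A.8).

*Step 2: all groups.* Split $x=(x_1,\dots,x_J,x_{J+1})$, where the first $J$ parts have length $m$. For $0\le j\le J$, let $(U_1,\dots,U_j,o_{j+1},\dots,o_J)$ be a uniform orthonormal frame in which each $U_i$ has $m$ rows. Let $h_i\sim N(0,I_m)$ be independent. Denote by $P_j$ the probability that some $(v,x)\in T$ satisfies
$$
U_iv=x_i\quad(i\le j),\qquad\operatorname{dist}(x_i,\mathbb Rh_i)\le\eta\|x_i\|+(1+\eta)|o_i^\top v|\quad(j<i\le J).
$$
The probability that we want to bound is at most $P_J$. Given everything except $U_j$, the rows of $U_j$ are uniform in a subspace of dimension at least $n-Jm\ge n^{0.85}$. So (A.8) gives $P_j\le4P_{j-1}+4e^{-m/2}$, and hence $P_J\le4^JP_0+Ce^{-\sqrt n}$.

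On the event defining $P_0$, Minkowski's inequality gives
$$
\operatorname{dist}(x,\mathcal X)\le\|P_{\mathcal V}v\|+2\eta, \tag{A.9}
$$
where $\mathcal V=\operatorname{span}(o_1,\dots,o_J)$ and $\mathcal X=\mathbb Rh_1\oplus\dots\oplus\mathbb Rh_J\oplus\mathbb R^{n-Jm}$. The left side of the lemma is unchanged if the second component of $T$ is rotated. Averaging over this rotation, we may take $\mathcal V$ and $\mathcal X$ to be independent uniform subspaces. Both have dimension $O(n^{0.85})$.

*Step 3: from subspaces to vectors.* Squaring (A.9) and using $\|v\|=\|x\|=1$ gives $\operatorname{dist}(v,\mathcal V)\le\|P_{\mathcal X}x\|+3\sqrt\eta$. Hence $(v,x)$ is $3\sqrt\eta$-aligned with some unit vectors in $\mathcal V$ and $\mathcal X$. Moving each of these unit vectors by at most $\eta'$ increases the alignment constant by at most $2\eta'$.

Take $\eta$-nets of the unit spheres of $\mathcal V$ and $\mathcal X$ by applying independent Haar rotations to fixed nets. Each pair of net points is then a pair of independent uniform unit vectors. A union bound gives $4^JP_0\le e^\Lambda\,\mathbb P(\mathcal A)$ with $\Lambda=Cn^{0.85}\log n$. Here $\mathcal A$ is the set of pairs of directions with which some pair in $T$ is $5\sqrt\eta$-aligned.

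If $\mathbb P(\mathcal A)\le e^{-2\Lambda}$, the lemma follows. Otherwise, concentration on the product of two spheres (Ledoux, 2001) shows that the $C\sqrt{\Lambda/n}$-neighborhood of $\mathcal A$ has probability at least $1-e^{-\Lambda}$. Since $5\sqrt\eta+2C\sqrt{\Lambda/n}\le n^{-1/14}$ for large $n$, the lemma follows again. $\square$

**Lemma 3.** *Let $(v_k,x_k)$, $k=1,2$, be random pairs with $x_k=O_kv_k$, depending on $(O_1,O_2)$ in any way. They can be coupled with mutually independent standard Gaussian vectors $g_1,h_1,g_2,h_2$ so that, with probability at least $1-Ce^{-\sqrt n}$, each $(v_k,x_k)$ is $n^{-1/14}$-aligned with $(g_k,h_k)$.*

*Proof.* Fix a compact set $T$ of quadruples $(v_1,x_1,v_2,x_2)$. Apply Lemma 2 to $O_1$ given $O_2$, and then to $O_2$ given $(g_1,h_1)$. This shows that the probability that our quadruple lies in $T$ is at most $Ce^{-\sqrt n}$ plus the probability that $T$ contains an aligned quadruple.

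Theorem 11 of Strassen (1965) states the following for a closed relation $\sim$ between Polish spaces. If $\mathbb P(\mathsf U\in T)\le\mathbb P(\exists u\in T:u\sim\mathsf V)+\varepsilon$ for all compact $T$, then some coupling has $\mathbb P(\mathsf U\sim\mathsf V)\ge1-\varepsilon$. Alignment is a closed relation between quadruples and directions, so this theorem applies. $\square$

When $n_2=\infty$ we have $x_2=v_2$, and no coupling is needed for that sample. Let $h_2$ be the normalized projection of $v_2$ on the linear functions, and let $g_2$ be the normalized remainder. If either part vanishes, take any unit vector of the corresponding subspace. Then $h_2$ is a standard normal element of $L^2$ and the pair is $0$-aligned. The empirical averages of functions of $h_2$ used below equal their expectations.

### A.3 Theorem 1 and Corollary 1

By Lemma 1, Theorem 1 follows from the next statement, which also allows approximate solutions.

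**Proposition 1.** *Let $\delta$ be as in Theorem 1. Suppose that $\|y\|_w\le1$, that (A.5) holds, and that*
$$
|\mathbb E\,\Omega(\Theta)-t|\le\delta,\qquad|\mathbb E\langle g_k,v_k^*\rangle-b_k|\le\delta^3,\qquad-2\delta^2\le\mathbb E\|v_k^*\|^2-a_k^2-b_k^2\le\delta^3 .
$$
*Then the coupling conclusions of Theorem 1 hold with $B=1$.*

*Proof. Step 1: typical Gaussian vectors.* From (A.1), (A.5) and $|Z_k|+t\ge a_k|Z|$,
$$
b_k\le\zeta_k\le t\le2,\qquad\kappa_k\le3/\delta,\qquad\kappa_ka_k\le2/\sqrt{w_k},\qquad\nu\ge c_0\delta .
$$
Put $\bar v=v^*-bg$. The hypotheses give $|\mathbb E\langle\bar v,g\rangle|\le\delta^3$ and $-C\delta^2\le\mathbb E\|\bar v\|^2-a^2\le C\delta^3$.

The vectors $\sqrt{w_k}\,\bar v_k$, $\sqrt{w_k}\,y_k$ and $g_k$ have bounded second moments. By nonexpansiveness, they are $C(n\delta)^{-1/2}$-Lipschitz functions of the standard Gaussian vector $(g_1,g_2)$. By Gaussian concentration, their norms, and the norms of their pairwise sums, are within $C\delta^3$ of their root mean squares. The exceptional probability is at most $Ce^{-cn\delta^7}\le Ce^{-c\sqrt n}$. Polarization and (A.3) then give
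$$
\begin{gathered}
\big|\|g\|-1\big|\le C\delta^3,\qquad \sqrt w\,|\langle\bar v,g\rangle|\le C\delta^2,\qquad \sqrt w\,(\|\bar v\|-a)\le C\delta^2,\\
w\,\big|\|\bar v\|^2-a^2\big|\le C\delta^2,\qquad|\Omega(\Theta)-t|\le C\delta .
\end{gathered}\tag{A.10}
$$
The Gaussian Poincaré inequality, applied to (A.3), similarly gives
$$
\operatorname{Var}\Omega(\Theta)\le C/(n\delta^5). \tag{A.11}
$$
The minimum of (2.1) is at most $1$. Hence (A.10) already implies (3.4), and the Euclidean bound on $\widetilde\theta-\Theta$ in Step 6, if $\delta$ exceeds a universal constant. We therefore assume that $\delta$ is small.

For a standard Gaussian vector $h$, define
$$
s^*=\mathrm{cl}_\tau(h),\qquad\bar s=s^*-ph,\qquad x^*=ah-\beta\bar s,\qquad e^*=|x^*|+t .
$$
With probability at least $1-Ce^{-c\sqrt n}$, the averages $\|h\|^2$, $\langle h,\bar s\rangle$, $\|\bar s\|^2$ and $\langle1,|h|\rangle$ are within $\delta^2$ of $1$, $0$, $q^2$ and $c_0$. With the same probability, the empirical distribution function of $|h|$ is uniformly within $\delta$ of its mean. These facts follow from the Bernstein and Dvoretzky–Kiefer–Wolfowitz inequalities.

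We work on these events. By the definitions,
$$
e^*s^*=x^*+ts^*=\kappa ah+(t-\beta)\bar s,\qquad u^*=\kappa\bar v-(t-\beta)qg .
$$
Together with (A.1), the above estimates give
$$
\|e^*\|_w^2=F^*+O(\delta),\qquad\langle e^*,1\rangle_w=\nu+O(\delta),\qquad\langle u^*,v^*\rangle_w+\nu\Omega(\Theta)=F^*+O(\delta). \tag{A.12}
$$

Now let $(v,x)$ be $\delta$-aligned with $(\pm g,h)$. Splitting $v$ along $g$ and $x$ along $h$ gives
$$
\langle\bar v,v\rangle\le a\operatorname{dist}(v,\mathbb Rg)+C\delta^2\|v\|/\sqrt w,\qquad|\langle\bar s,x\rangle|\le q\operatorname{dist}(x,\mathbb Rh)+C\delta\|x\| .
$$
By alignment,
$$
\kappa\langle\bar v,v\rangle\le\kappa a\langle h,x\rangle+C\delta\|v\|/\sqrt w,\qquad|\langle\bar s,x\rangle|\le\pm q\langle g,v\rangle+C\delta\|v\| . \tag{A.13}
$$
After weighting by $w_k$ and summing over $k$, the error terms are $O(\delta\|v\|_w)$.

*Step 2: an upper bound on the training loss.* Write
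$$
\tilde v=v(\widetilde\theta),\qquad\tilde x=O\tilde v,\qquad\tilde t=\Omega(\widetilde\theta),\qquad\tilde e=|\tilde x|+\tilde t,\qquad\widetilde F=\|\tilde e\|_w^2\le1 .
$$
Optimality in (2.1) provides a coordinatewise subgradient $\tilde s$ of $|\cdot|$ at $\tilde x$ such that $\tilde u=O^\top(\tilde e\tilde s)$ satisfies
$$
\langle\tilde u,v(\theta)\rangle_w+\langle\tilde e,1\rangle_w\,\Omega(\theta)\ \ge\ \langle\tilde u,\tilde v\rangle_w+\langle\tilde e,1\rangle_w\,\tilde t=\widetilde F\quad\text{for all }\theta .
$$
Use Lemma 3 to align $(\tilde u,\tilde e\tilde s)$ with $(-g,h)$. Since $v^*=\bar v+\beta qg$, (A.13) gives $\langle\tilde u,v^*\rangle_w\le\langle\tilde e\tilde s,x^*\rangle_w+C\delta$. Taking $\theta=\Theta$, we obtain
$$
\widetilde F\le\langle\tilde e,e^*\rangle_w+C\delta\le\tfrac12(\widetilde F+F^*)+C\delta .
$$
Thus $\widetilde F\le F^*+C\delta$ with probability at least $1-Ce^{-c\sqrt n}$. This statement concerns $(O_1,O_2)$ alone, so we may now use a different coupling.

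*Step 3: a matching lower bound.* Use Lemma 3 to align $(\tilde v,\tilde x)$ with $(g,h)$. This is the coupling in the proposition. By (A.2) and (A.12),
$$
\langle u^*,\tilde v\rangle_w+\nu\tilde t=F^*+\mathcal G(\widetilde\theta)+O(\delta). \tag{A.14}
$$
Define the nonnegative quantities
$$
M_1=\langle e^*,|\tilde x|-s^*\tilde x\rangle_w,\qquad M_2=\sum_kw_k(t-\beta_k)\langle\bar s_k,\tilde x_k\rangle_+ .
$$
By (A.13), $\langle e^*s^*,\tilde x\rangle_w\ge\langle u^*,\tilde v\rangle_w+M_2-C\delta$. Therefore
$$
\langle e^*,\tilde e\rangle_w\ge F^*+\mathcal G(\widetilde\theta)+M_1+M_2-C\delta .
$$
Expanding $\|\tilde e-e^*\|_w^2$ and using Step 2, we conclude that
$$
\|\tilde e-e^*\|_w^2+\mathcal G(\widetilde\theta)+M_1+M_2\le C\delta. \tag{A.15}
$$

*Step 4: the norm.* Let $D=|\tilde t-t|\le2$. We show that $D\le C\delta^{1/3}$, and may assume $D\ge\delta^{1/3}$. Work in a sample with $w_k\ge1/2$, where $\rho=a+\beta p\le5$. The set $I=\{i:|h_i|\le D/100\}$ contains a fraction at least $cD$ of the coordinates. There are three cases.

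(a) Suppose $\tilde t>t$. On $I$ we have $|x_i^*|\le D/2$, so $\tilde e_i-e_i^*\ge D/2$. Then (A.15) gives $D^3\le C\delta$.

(b) Suppose $\tilde t<t$ and $\beta\ge D/10$. Then $\tau\ge D/50$, so on $I$ we have $x_i^*=0$, $|s_i^*|\le1/2$ and $e_i^*=t\ge D$. If $|\tilde x_i|\ge D/2$, then $e_i^*(|\tilde x_i|-s_i^*\tilde x_i)\ge D^2/4$. Otherwise $(\tilde e_i-e_i^*)^2\ge D^2/4$. Again (A.15) gives $D^3\le C\delta$.

(c) Suppose $\tilde t<t$ and $\beta<D/10$. As $e^*\ge D$, the bound on $M_1$ gives $\langle1,|\tilde x|-s^*\tilde x\rangle\le C\sqrt\delta$. Also $|\tilde x|=|x^*|+D+(\tilde e-e^*)$, and $\langle1-p|h|,|x^*|\rangle=\langle\bar s,x^*\rangle=-\beta q^2+O(\delta)$. Since $p\le c_0$ and $q\le1$,
$$
\langle\bar s,\tilde x\rangle\ge\langle1-p|h|,|\tilde x|\rangle-C\sqrt\delta\ge(1-c_0^2)D-\beta-C\sqrt\delta\ge D/4-C\sqrt\delta .
$$
Because $t-\beta\ge0.9D$, the bound on $M_2$ gives $D\le C\sqrt\delta$.

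*Step 5: the fitted values.* Put $\tilde m=\langle1,|\tilde x|\rangle_w$ and $m^*=\nu-t$. By (A.12), (A.15) and Step 4, $|\tilde m-m^*|\le C\delta^{1/3}$. Since $u^*-v^*=(\kappa-1)\bar v-tqg$, (A.13) gives
$$
\langle u^*-v^*,\tilde v\rangle_w\le t\langle s^*,\tilde x\rangle_w+C\delta\le t\tilde m+C\delta .
$$
With (A.14), this yields $\langle v^*,\tilde v\rangle_w\ge F^*-\nu\tilde t-t\tilde m-C\delta$. Moreover,
$$
\|\tilde v\|_w^2=\widetilde F-2\tilde t\tilde m-\tilde t^2,\qquad\|v^*\|_w^2=F^*-2tm^*-t^2+O(\delta).
$$
Combining these relations with Step 2,
$$
\|\tilde v-v^*\|_w^2\le-(\tilde t-t)^2-2(\tilde t-t)(\tilde m-m^*)+C\delta\le C\delta^{2/3}.
$$
This proves (3.4).

*Step 6: $\mathcal L_2$ attacks.* If $\Theta\ne0$, stationarity in (3.2) gives $\mathcal G(\theta)=\nu\epsilon(\|\theta\|-\theta^\top\Theta/\|\Theta\|)$. Hence, whether or not $\Theta=0$,
$$
\epsilon^2\|\widetilde\theta-\Theta\|^2=(\tilde t-\Omega(\Theta))^2+2\Omega(\Theta)\,\mathcal G(\widetilde\theta)/\nu\le C\delta^{2/3},
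$$
where we used $\Omega(\Theta)\le t+C\delta\le C\nu$. To obtain (3.5), it remains to check that
$$
\epsilon\|\Theta-\Theta_{\rm r}\|\le|\Omega(\Theta)-t|. \tag{A.16}
$$
This is clear if $t=0$. If $t>0$ and $\Theta\ne0$, then $\Theta$ is the ridge solution with penalty $\alpha'=\epsilon^2\nu/\Omega(\Theta)$. The resolvent identity gives $\|\Theta-\Theta_{\rm r}\|\le|\alpha'/\alpha-1|\,\|\Theta\|$, which is (A.16). If $\Theta=0$, then $\|H\Theta_{\rm r}\|\le\epsilon\nu$, so $\epsilon\|\Theta_{\rm r}\|\le t$. $\square$

*Proof of Corollary 1.* Since $\alpha\ge\epsilon^2$, we have
$$
\|K\|\le\max_k\frac{w_k\kappa_k\zeta_k^2}{n_k\alpha}\le\frac{CB^2}{n\delta\epsilon^2}=o_P(1).
$$
So $\|\Theta_{\rm r}\|$ and $\|\Theta_{\rm r}-\theta_0\|_\Sigma$ are within $o_P(1)$ of their conditional root mean squares. The claim follows from (3.5) and $\epsilon\|\widetilde\theta\|\le B$. $\square$

### A.4 Theorem 2

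We return to the original scale and to Euclidean norms. Constants may now depend on the fixed model parameters. For solutions of (3.3) with $B$ bounded, (A.11) and (A.16) give
$$
\mathbb E_\xi\|\Theta-\Theta_{\rm r}\|^2\le C/(n\delta^5). \tag{A.17}
$$

**Lemma 4.** *Consider $\mathcal L_2$ attacks with fixed $\epsilon$ and weights.*

*(a) Take moments with $\|\widehat\Sigma_k\|$, $L_k(0)$ and $1/L_k(0)$ bounded, and solutions of (3.3) with $n^{-1/14}\le\delta\to0$. If*
$$
\liminf\Big\{\Big\|\sum_kw_kz_k\Big\|-c_0\epsilon\sum_kw_k\sqrt{L_k(0)}\Big\}>0,
$$
*then $\liminf t>0$.*

*(b) Suppose $t$ stays in a compact subset of $(0,\infty)$ and $a_k\to0$. Along a subsequence, one of the following holds:*

- *(i) $\tau_k$ is bounded, $\kappa_k\to\infty$ and $\limsup b_k/\zeta_k<1$;*
- *(ii) $\kappa_ka_k\to0$ and $\liminf b_k/\zeta_k\ge1$.*

*Proof.* (a) If $t\to0$, then $\mathbb E_\xi\|\Theta\|^2\to0$ by (A.11). Hence $b_k\to0$, $a_k^2-L_k(0)\to0$, $\kappa_k\to1$ and $\nu-c_0\sum_kw_k\sqrt{L_k(0)}\to0$. Averaging the stationarity condition of (3.2) gives
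$$
\Big\|\sum_kw_k\kappa_k(z_k-\widehat\Sigma_k\mathbb E_\xi\Theta)\Big\|\le\epsilon\nu,
$$
which contradicts the hypothesis.

(b) From (3.1), $\kappa\zeta=tq/(1-\tau p)$, so $b/\zeta=\tau p+\tau a/t$. Also $\tau p=\mathbb P(|Z|\le\tau)$ and $\kappa a=a+tp$. A bounded subsequence of $\tau$ gives (i), and $\tau\to\infty$ gives (ii). $\square$

*Proof of Theorem 2. Step 1: limits for the ridge estimate.* Fix unknowns with $t>0$, and condition on the labeled data and $\xi_1$. Put
$$
u=w_2\kappa_2,\qquad A=\omega_1\widehat\Sigma_1+\alpha I,\qquad m=\omega_1(z_1+\zeta_1\xi_1)-A\widehat\theta .
$$
Then $\Delta=\Theta_{\rm r}-\widehat\theta$ minimizes
$$
\frac u{n_2}\|X_2\Delta-e\|^2+\Delta^\top A\Delta-2m^\top\Delta, \tag{A.18}
$$
where $X_2$ is the Gaussian design and $e\sim N(0,(\widehat\sigma^2+\zeta_2^2)I)$ is independent of it.

We use Theorem 1 of Rubio and Mestre (2011). For $A\succeq\alpha I$ and $\widehat\Gamma$ of bounded norm, and any $\Xi$ of bounded trace norm independent of $X_2$,
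$$
\operatorname{tr}\Xi\big[(A+u\widehat\Sigma_2)^{-1}-\mathsf Q^{-1}\big]\to0,\qquad\mathsf Q=A+\bar u\widehat\Gamma,\qquad\bar u=u\Big(1-\frac{\bar u}{n_2}\operatorname{tr}\widehat\Gamma\mathsf Q^{-1}\Big).
$$
For $\gamma_2=0$, the same statement follows from $\|\widehat\Sigma_2-\widehat\Gamma\|\to0$. Here $\bar u\to\omega_2$. Both resolvents have bounded second derivatives in $(A,u)$, so the approximation can be differentiated.

For a symmetric $M$ of bounded norm, let $T_M=\bar u^2\operatorname{tr}(\widehat\Gamma\mathsf Q^{-1}M\mathsf Q^{-1})/n_2$. The derivative of $\bar u$ with respect to $A$ in direction $M$ is $T_M/(1-T_{\widehat\Gamma})$. For $u>0$, its derivative with respect to $u$ is $(\bar u/u)^2/(1-T_{\widehat\Gamma})$. Put
$$
\varsigma^2=\frac{\widehat\sigma^2+\zeta_2^2+\|\mathsf Q^{-1}m\|^2_{\widehat\Gamma}}{1-T_{\widehat\Gamma}} .
$$
Expand $\Delta=(A+u\widehat\Sigma_2)^{-1}(m+uX_2^\top e/n_2)$ and use concentration of Gaussian quadratic forms. For any bounded vector $x$, we obtain, up to $o_P(1)$,
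$$
x^\top\Delta=x^\top\mathsf Q^{-1}m,\qquad\Delta^\top M\Delta=m^\top\mathsf Q^{-1}M\mathsf Q^{-1}m+\varsigma^2T_M,\qquad\xi_2^\top\Delta=\zeta_2\ell_2 .
$$
The minimum of (A.18) is $\bar u(\widehat\sigma^2+\zeta_2^2)-m^\top\mathsf Q^{-1}m+o_P(1)$. It is concave in $u$, and differentiating gives $\|X_2\Delta-e\|^2/n_2=(1-\ell_2)^2\varsigma^2+o_P(1)$.

Next, up to a vector of vanishing norm,
$$
\widehat\theta+\mathsf Q^{-1}m=f(\widehat\Sigma_1)z_1+\omega_1\zeta_1Q(\widehat\Sigma_1)^{-1}\xi_1,
$$
and $z_1=\widehat\Sigma_1\theta_0+N(0,\sigma^2\widehat\Sigma_1/n_1)$. Quadratic forms in $\theta_0$ and in these Gaussian vectors concentrate around traces. It follows that $\varsigma^2\to\mathcal E+\zeta_2^2$ and
$$
\begin{gathered}
\|\Theta_{\rm r}\|^2\to\int(f^2W+V)\,d\mu,\qquad\xi_k^\top\Theta_{\rm r}\to\zeta_k\ell_k,\\
L_1(\Theta_{\rm r})\to Y_1^2+\int\big[(sf^2-2f)W+sV\big]d\mu,\qquad L_2(\Theta_{\rm r})\to(1-\ell_2)^2\mathcal E+\zeta_2^2\ell_2^2 .
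\end{gathered}
$$
Likewise, $\|\Theta_{\rm r}-\theta_0\|_\Sigma^2$ has the limit stated in the theorem. By uniform integrability, the expectations over $\xi$ have the same limits. By equicontinuity, the convergence is locally uniform in the unknowns.

Finally, $L_k(0)\to Y_k^2$. Given the first stage, $z_2$ has mean $\widehat\Gamma\widehat\theta$ and covariance $(\mathbb EL_2(0)\,\widehat\Gamma+\widehat\Gamma\widehat\theta\widehat\theta^\top\widehat\Gamma)/n_2$, and it is Gaussian given $y_2$. Therefore
$$
\Big\|\sum_kw_kz_k\Big\|\to c_0\epsilon_c\sum_kw_kY_k. \tag{A.19}
$$

*Step 2: convergence.* Take a solution of (3.6) with $t>0$. The vector $\Theta_{\rm r}$ minimizes (3.2) with $\nu$ replaced by $\nu'=\nu\,\Omega(\Theta_{\rm r})/t$, and $\nu'\to\nu$ by Step 1. By (A.4) and (A.3), the fitted values and norms of $\Theta$ and $\Theta_{\rm r}$ differ by $o_P(1)$. Uniform integrability transfers this to the expectations in Proposition 1.

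Also $b_k=\zeta_k\ell_k\le\zeta_k$, so $\beta_k\le t$. After rescaling by a large constant, the hypotheses of Proposition 1 therefore hold with probability tending to 1, for every small fixed $\delta$. The stated limits follow from (3.5) and Step 1.

If $\epsilon\ge\epsilon_c$, take $t=b_k=0$ and $a_k=Y_k$. The zero vector minimizes (3.2) with $\nu'=\max\{\nu,\|\sum_kw_kz_k\|/\epsilon\}$, and $\nu'\to\nu$ by (A.19). The same argument gives $\|\widetilde\theta\|\to0$.

*Step 3: existence.* Let $\epsilon<\epsilon_c$. Fix a subsequence and a realization of the moments along which the limits in Step 1 hold.

For fixed $\delta$, the solutions of (3.3) are bounded by Lemma 1. By Lemma 4(a) and (A.19), they satisfy $\liminf t\ge c>0$, uniformly over small $\delta$. By (A.17), any limit point solves (3.6) with $\delta^2\sum_jw_jY_j^2$ added to the right sides of the two equations for $a_k$.

These limit points satisfy $c\le t\le C$ and $\epsilon^2\le\alpha\le C$. It suffices to show that each $a_k$ stays away from zero as $\delta\to0$, since a further limit point then solves (3.6). We apply Lemma 4(b) with $b_k/\zeta_k=\ell_k$.

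Suppose $a_2\to0$. The bound $a_2\ge(1-\ell_2)\widehat\sigma$ excludes (i). In case (ii) it gives $\omega_2\le\kappa_2a_2/\widehat\sigma\to0$, so $\ell_2\to0$, a contradiction. In particular, $\omega_2$ is bounded.

Suppose $a_1\to0$. By Cauchy–Schwarz, $\int sV\,d\mu\ge\zeta_1^2\ell_1^2=b_1^2$, and therefore
$$
a_1^2\ge\sigma^2\Big\{(1-\gamma_1)_++\gamma_1\int_{s>0}(1-sf)^2\,d\mu\Big\}.
$$
This forces $\gamma_1\ge1$. In case (i), $\omega_1\to\infty$ and so $\ell_1\to1$, a contradiction. Since $s\phi\le1$, we also have $1-sf\ge\alpha/Q\ge c/\kappa_1$ on the support of $\mu$. Thus $\kappa_1a_1\ge c$, which excludes (ii). $\square$

### A.5 Theorem 3

*Proof.* Apply Theorem 1 with $w_1=1$ and $\delta=n_1^{-1/14}$, and drop the index from the scalars. Then $\bar\theta$ is the ridge estimate with penalty $\lambda=\alpha/\kappa$, and
$$
K=\zeta^2(\widehat\Sigma_1+\lambda I)^{-2}\widehat\Sigma_1/n_1 .
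$$

*Step 1: the extra variance does not vanish.* With probability tending to 1, $\|\widehat\Sigma_1\|\le C$ and, up to $o(1)$,
$$
L_1(0)=\|\theta_0\|_\Sigma^2+\sigma^2,\qquad\|z_1\|^2=\|\Sigma\theta_0\|^2+L_1(0)\frac{\operatorname{tr}\Sigma}{n_1},\qquad\min L_1=\sigma^2(1-\gamma_1)_+ .
$$
Moreover, $X_1X_1^\top\succeq cGG^\top$ for a standard Gaussian $n_1\times d$ matrix $G$, and the spectrum of $GG^\top/n_1$ obeys the Marchenko–Pastur theorem. We argue along an arbitrary sequence of data with these properties.

By (3.7) and Lemma 4(a), $t\ge c$, so $\alpha\le C$. Suppose $a\to0$. Lemma 1 gives $t^2\le F^*\le2B\kappa a$, which excludes case (ii) of Lemma 4(b). Since $a^2\ge L_1(\mathbb E_\xi\Theta)\ge\min L_1$, we must have $\gamma_1\ge1$. In case (i), $\lambda\to0$, and hence
$$
\ell:=\frac1{n_1}\operatorname{tr}\widehat\Sigma_1(\widehat\Sigma_1+\lambda I)^{-1}\to1 .
$$
In this case $\zeta\ge tq/\kappa\ge c\delta$. By (A.17), $|b-\zeta\ell|=|\mathbb E_\xi\,\xi_1^\top(\Theta-\Theta_{\rm r})|\le C\delta^4$. So $b/\zeta\to1$, which contradicts (i).

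Therefore $a\ge c$. It follows that $\tau,\kappa\le C$, $\zeta\ge c$ and $c\le\lambda\le C$. Hence $\operatorname{tr}K$ and $\operatorname{tr}(\Sigma K)$ are bounded away from zero. By Corollary 1, with probability tending to 1,
$$
\|\bar\theta-\theta_0\|_\Sigma^2\le\|\theta_{\rm van}-\theta_0\|_\Sigma^2-c,\qquad\|\bar\theta\|^2\le\|\theta_{\rm van}\|^2-c. \tag{A.20}
$$

*Step 2: generated data reproduce $\bar\theta$.* Under $N(0,S_1)$, the population adversarial loss with strength $\epsilon'$ is
$$
\Psi\big(\sqrt{L_1(\theta)},\,\epsilon'\|\theta\|\big),\qquad\Psi(x,y)=x^2+2c_0xy+y^2 .
$$
Put $\varrho=\|\bar\theta\|/\sqrt{L_1(\bar\theta)}$, and let $\epsilon'$ be the positive root of
$$
\epsilon'^2+c_0\epsilon'(1/\varrho-\lambda\varrho)=\lambda .
$$
Both $\varrho$ and $\epsilon'$ lie in $[c,C]$. Since $\nabla L_1(\bar\theta)=-2\lambda\bar\theta$, the gradient of this convex loss vanishes at $\bar\theta$.

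With probability tending to 1, the first and second absolute moments of the generated residuals are within a factor $1\pm C\sqrt{d/n_2}$ of their expectations, uniformly in $\theta$. For second moments this follows from the Gaussian singular value bound used in Lemma 2. For first moments it follows from symmetrization, contraction and Gaussian concentration. So the population loss of $\theta_{\rm gen}$ exceeds its minimum by at most $C\sqrt{d/n_2}$.

The function $\Psi$ is strongly convex and increasing on the positive quadrant, and its two arguments are convex in $\theta$. Comparing with the midpoint of $\theta_{\rm gen}$ and $\bar\theta$ shows that their values of $\sqrt{L_1}$ and $\|\cdot\|$ differ by at most $C(d/n_2)^{1/4}$. Strong convexity of $L_1+\lambda\|\cdot\|^2$, which $\bar\theta$ minimizes, then gives
$$
\|\theta_{\rm gen}-\bar\theta\|\le C(d/n_2)^{1/8}.
$$
When $n_2/d$ exceeds a large enough constant, (A.20) therefore holds with $\theta_{\rm gen}$ in place of $\bar\theta$ and $c/2$ in place of $c$. The formula for $R_e$ in Section 2 gives the claim for all $e\ge0$. $\square$
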